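# Undecidability of convergence for the Nelder-Mead method

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the convergence of the Nelder-Mead method, with standard coefficients and exact arithmetic, can be decided from the objective function and the initial simplex. For every $n\ge 3$ we construct one polynomial for which no algorithm decides, given a rational initial simplex, whether the vertices converge to a common point or whether the best value converges to the minimum. The polynomial is not convex, but it is star-convex, has bounded level sets, and has its minimizer as its only stationary point. The proof makes the method execute Conway's FRACTRAN programs. For $n=2$ we prove that convergence to a point is undecidable for a semialgebraic function of any prescribed finite smoothness. For $n=1$ the method converges to a point for every continuous semialgebraic function with bounded level sets.

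**Keywords** Nelder-Mead simplex method · Convergence · Undecidability · Star-convex polynomials

**Mathematics Subject Classification (2020)** 65K10 · 90C56 · 03D35

## 1 Introduction

The Nelder-Mead method [16] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by comparing function values at the vertices of a simplex. We follow the formulation in [11] and assume exact arithmetic. Label the vertices so that $f(z_1)\le\dots\le f(z_{n+1})$, and put
$$z_c=\frac1n\sum_{i=1}^n z_i,\qquad z(\lambda)=z_c+\lambda(z_c-z_{n+1}).$$
The trial points are $z_r=z(1)$, $z_e=z(2)$, $z_{oc}=z(\frac12)$ and $z_{ic}=z(-\frac12)$. One iteration acts as follows.

| Operation | Condition | Effect |
|---|---|---|
| Reflection | $f(z_1)\le f(z_r)<f(z_n)$ | $z_r$ replaces $z_{n+1}$ |
| Expansion | $f(z_r)<f(z_1)$ | $z_e$ replaces $z_{n+1}$ if $f(z_e)<f(z_r)$; otherwise $z_r$ does |
| Outside contraction | $f(z_n)\le f(z_r)<f(z_{n+1})$, $f(z_{oc})\le f(z_r)$ | $z_{oc}$ replaces $z_{n+1}$ |
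| Inside contraction | $f(z_{ic})<f(z_{n+1})\le f(z_r)$ | $z_{ic}$ replaces $z_{n+1}$ |
| Shrink | none of the above | each $z_i$ becomes $(z_1+z_i)/2$ |

We write $S^{(k)}$ for the simplex after $k$ iterations and $f_1^{(k)}\le\dots\le f_{n+1}^{(k)}$ for its vertex values. A run may have the following convergence properties.

- **(P1)** All vertices converge to one point.
- **(P2)** All sequences $f_i^{(k)}$ converge to one value.
- **(P3)** $f_1^{(k)}\to\min f$.

In 1998 Lagarias, Reeds, Wright and Wright [11] treated strictly convex functions with bounded level sets. They obtained all three properties for $n=1$, and (P2) together with $\operatorname{diam}S^{(k)}\to0$ for $n=2$. In the same year McKinnon [13] showed that (P3) can fail for such a function in the plane.

In 1999 Kelley [8] derived the stationarity of accumulation points from a sufficient decrease condition imposed along the run. In 2012 Lagarias, Poonen and Wright [10] proved convergence to the minimizer for the planar method without expansions, for $C^2$ functions with positive definite Hessian and bounded level sets.

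Galántai [5] related (P1) to infinite products of matrices (see also [6]). Let $t_1(k)$ count those of the first $k$ iterations that are shrinks, or contractions whose new vertex enters in the first or second position. Put $t_2(k)=k-t_1(k)$. Under a norm assumption that he verified for $n\le8$, he proved (P1) whenever
$$t_1(k)\ge\mu k+\kappa\,t_2(k)\quad\text{for all large }k,\tag{1}$$
where $0<\mu<1$ and $\kappa$ depends on the norm. He connected the difficulty of the norm assumption with the undecidability of product boundedness, proved by Blondel and Tsitsiklis [2].

The theorem of [2] takes arbitrary matrices as input, so it does not apply to the fixed matrices of the Nelder-Mead method. Galántai's remark nevertheless suggests a question that, as far as we know, has not been asked: *is the convergence of the method itself undecidable?*

Our purpose is to show that it is. For each $n\ge3$, properties (P1)–(P3) are undecidable for a single star-convex polynomial, with a rational initial simplex as the only input. So is condition (1). The polynomial has bounded level sets and only one stationary point, so gradient descent with Armijo backtracking minimizes it from every starting point. This gives one precise answer to Wright's question [19] of why so simple a method is so hard to analyze.

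Undecidability results are known for piecewise affine systems [1, 9, 15] and, more recently, for polynomial vector fields [18] and polynomial maps [20]. In those works the update rule is designed to carry out the computation. Here the possible updates are prescribed, and the objective can only select among them. Two ideas are borrowed from that literature: storing a counter in the exponent of a small number [1, 9], and multiplying by a fraction while transferring between two counters [14]. The failure that signals halting for $n\ge3$ is the endless inside contraction of [5, Example 4].

Section 2 turns a FRACTRAN program into a lattice walk, and Section 3 represents the states of the walk by simplices. Section 4 constructs the polynomial and proves the main theorems. Section 5 treats $n=1$ and $n=2$.

## 2 FRACTRAN programs and a lattice walk

A *program* [4] is a list of positive reduced fractions $r_i=p_i/q_i$ ($i=1,\dots,\ell$). It sends a positive integer $N$ to $r_iN$, where $i$ is the least index with $q_i\mid N$. If there is no such index, it halts. We call the program *increasing* if $1<r_1<\dots<r_\ell$.

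Throughout, $E\subset\mathbb N$ is a fixed computably enumerable set that is not decidable.

**Lemma 1** *There are an increasing program and a computable sequence of integers $N_e\ge8$ such that the program, started at $N_e$, eventually halts if and only if $e\in E$.*

*Proof* By the theorems of Minsky [14] and Conway [4] (see also [12, Theorem 6.3]), there are a program and primes $\pi_0,\pi_1$ such that the run from $\pi_0\pi_1^e$ halts exactly when $e\in E$. Take a prime $\pi$ that divides no $p_iq_i$. Multiplying the fractions and the starting value by positive powers of $\pi$ affects none of the tests $q_i\mid N$. Suitable powers make the program increasing and the starting value at least 8. □

Fix an increasing program and an integer $m\ge1$. (Only Corollary 2 needs $m>1$.) We consider integer pairs $(\alpha,\beta)$ with $1\le\alpha\le m\beta$. Such a pair is *marked* if $m\beta=r_i\alpha$ for some $i$. Marked pairs satisfy $\alpha<m\beta$.

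Each pair carries two states, $\mathrm I(\alpha,\beta)$ and $\mathrm{II}(\alpha,\beta)$, and we define a walk on them.

| Rule | Transition | Condition |
|---|---|---|
| (R1) | $\mathrm I(\alpha,\beta)\to\mathrm I(\alpha,\beta+1)$ | $(\alpha,\beta)$ is not marked |
| (R2) | $\mathrm I(\alpha,\beta)\to\mathrm{II}(\alpha,\beta)$ | $(\alpha,\beta)$ is marked |
| (R3) | $\mathrm{II}(\alpha,\beta)\to\mathrm{II}(\alpha+1,\beta)$ | $\alpha<m\beta$ |
| (R4) | $\mathrm{II}(\alpha,\beta)\to\mathrm I(\alpha,\beta)$ | $\alpha=m\beta$ |

**Lemma 2** *Start the walk at $\mathrm I(mN,N)$. If no fraction applies to $N$, the walk uses (R1) forever. If the program sends $N$ to $N'$, the walk uses (R1) $N'-N$ times, (R2) once, (R3) $m(N'-N)$ times and (R4) once. It then stands at $\mathrm I(mN',N')$, and $m\beta\le r_\ell\alpha$ holds along the way.*

*Proof* The pair $(mN,\beta)$ is marked exactly when $\beta$ is one of the numbers $r_iN$. These numbers exceed $N$ and increase with $i$. Hence (R1) is repeated until $\beta$ reaches the first of them that is an integer, if there is one. That integer is $N'$. The rest follows from the rules. □

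Two polynomials will test the conditions of the rules. Put $M=\ell+m+1$ and
$$G(x,y)=\prod_{i=1}^{\ell}\left(y^{2mq_i}-x^{2mq_i+2p_i}\right),$$
and define
$$\varphi(x,y)=y^{2M}(1-y)\left[G(x,y)^2-2^{-\ell-1}G(x,0)^2\right],\qquad \psi(x,y)=2y^{2m}-x^{2m+2}.\tag{2}$$
Both are even in $x$. To a pair $(\alpha,\beta)$ we always attach the numbers
$$t=2^{-\alpha},\qquad h=2^{-\alpha-\beta}.$$
Note that $t\le\frac12$ and $h\le t/2$.

**Lemma 3** *There is an integer $D\ge2m+4$, depending only on the program and on $m$, such that the following hold for every pair.*

(i) $|\varphi(t,h)|\le\frac14t^{2m+2}$.

(ii) *If the pair is marked, then $\varphi(t,h)\le-t^D$.*

(iii) *If it is not marked, then $0<\varphi(t,h)<\varphi(t,-h)$ and $\varphi(t,h/2)<\varphi(t,h)$.*

(iv) *If $\alpha=m\beta$, then $\psi(t,h)=t^{2m+2}$. If $\alpha<m\beta$, then $-t^{2m+2}\le\psi(t,h)\le-\frac12t^{2m+2}$.*

*Proof* Let $\Pi=\prod_i\max\{h^{2mq_i},t^{2mq_i+2p_i}\}\le1$. For $0\le y\le h$ we have $|G(t,y)|\le\Pi$, and therefore
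$$|\varphi(t,y)|\le y^{2M}\Pi^2.\tag{3}$$
Since $h\le t/2$ and $M\ge m+1$, this gives (i).

The $i$th factor of $G(t,h)$ vanishes exactly when $mq_i(\alpha+\beta)=(mq_i+p_i)\alpha$, that is, when $m\beta=r_i\alpha$. At a marked pair, therefore,
$$\varphi(t,h)=-2^{-\ell-1}(1-h)h^{2M}G(t,0)^2.$$
Here $2^{-\ell-1}(1-h)\ge t^{\ell+2}$ and $h\ge t^{1+r_\ell}$, while $G(t,0)^2$ is a fixed power of $t$. This proves (ii) for large $D$.

At an unmarked pair, each factor of $G(t,h)$ is a difference of two distinct powers of 4. Thus $G(t,h)^2\ge(9/16)^\ell\Pi^2\ge2^{-\ell}\Pi^2$. Using (3) we get
$$\varphi(t,h)\ge2^{-\ell-2}h^{2M}\Pi^2>4^{-M}h^{2M}\Pi^2\ge\varphi(t,h/2).$$
Also $\varphi(t,-h)=\frac{1+h}{1-h}\varphi(t,h)$, and (iii) follows.

Finally, $\psi(t,h)=t^{2m+2}(2\cdot4^{\alpha-m\beta}-1)$, which gives (iv). □

## 3 A family of simplices

In Sections 3 and 4 we assume $n\ge3$. The size of a simplex will store $\alpha$, and its flatness will store $\beta$. A shrink changes only the first, an inside contraction changes only the second, and a reflection switches between states I and II.

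Write points as $z=(x,u,y,\xi)\in\mathbb R^3\times\mathbb R^{n-3}$. Let $\mathbf e_j$ be the unit vectors of $\mathbb R^{n-3}$ and let $\mathbf 1$ be their sum. Define
$$\omega_1=0,\quad\omega_2=n-1,\quad\omega_3=n^3+n-3,\quad\omega_4=n^2+n-3,$$
$$\omega_5=-n^3+3n-3,\quad\omega_6=-3n^2+n+1,\quad\omega_7=n-2.$$
Their absolute values are distinct. Indeed, $\omega_1<\omega_7<\omega_2<\omega_4$, both $|\omega_5|$ and $|\omega_6|$ lie strictly between $\omega_4$ and $\omega_3$, and
$$|\omega_5|-|\omega_6|=(n-1)(n^2-2n-4)\ne0.$$

For a pair $(\alpha,\beta)$ put $\tau=(-1)^\alpha t$ and
$$a=(-2\tau,0,0,0),\qquad b=(4\tau,0,0,0),\qquad c_j=(\tau,\omega_2t,0,t\mathbf e_j)\quad(1\le j\le n-3),$$
$$v=(\tau,\omega_3t,0,0),\qquad d=\left(\tau,\omega_4t,h,\tfrac tn\mathbf 1\right),\qquad v'=\left(\tau,\omega_5t,\tfrac{2h}n,\tfrac{2(n+1)t}{n^2}\mathbf 1\right).$$
The two states are represented by the vertex sets
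$$S_{\mathrm I}(\alpha,\beta)=\{a,b,c_1,\dots,c_{n-3},v,d\},\qquad S_{\mathrm{II}}(\alpha,\beta)=\{a,b,c_1,\dots,c_{n-3},v',d\}.$$
For $n=3$, the coordinate $\xi$ and the vertices $c_j$ are absent.

**Lemma 4** *These simplices are nondegenerate and have the following properties.*

(i) *If $d$ is worst in $S_{\mathrm I}(\alpha,\beta)$, then $z_r$ and $z_{ic}$ are obtained from $d$ by replacing $h$ with $-h$ and $h/2$. An inside contraction gives $S_{\mathrm I}(\alpha,\beta+1)$.*

(ii) *The reflection point of $v$ in $S_{\mathrm I}$ is $v'$, and that of $v'$ in $S_{\mathrm{II}}$ is $v$.*

(iii) *The reflection point $d_r$ and the inside contraction point $d_{ic}$ of $d$ in $S_{\mathrm{II}}$ have $(x,u)=(\tau,\omega_6t)$ and $(x,u)=(\tau,\omega_7t)$, respectively.*

(iv) *Shrinking $S_{\mathrm{II}}(\alpha,\beta)$ toward $a$ gives $S_{\mathrm{II}}(\alpha+1,\beta)$.*

*Proof* Let
$$\Sigma=a+b+\sum_jc_j=\big((n-1)\tau,\,(n-1)(n-3)t,\,0,\,t\mathbf 1\big).$$
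Then $(\Sigma+v)/n=(\tau,\omega_4t,0,\frac tn\mathbf 1)$, which proves (i). The identity $v+v'=\frac2n(\Sigma+d)$ proves (ii). The point $(\Sigma+v')/n$ has $x=\tau$ and $u=(-n^2+n-1)t$, which gives (iii).

A shrink toward $a$ sends the $x$-coordinates $-2\tau,4\tau,\tau$ to $4\tau',-2\tau',\tau'$, where $\tau'=-\tau/2$. It halves all other coordinates. This proves (iv), with $a$ and $b$ exchanging their names.

The vectors $b-a$, $v-a$, $c_j-a$, $d-a$, in this order, each involve one new coordinate. So $S_{\mathrm I}$ is nondegenerate, and by (ii) so is $S_{\mathrm{II}}$. □

## 4 The undecidability of convergence

We first construct the objective and establish its global properties. We then check that the method obeys rules (R1)–(R4), and draw the consequences.

### 4.1 A star-convex polynomial

Consider the Lagrange forms
$$L_j(x,u)=\prod_{i\ne j}\frac{u^2-\omega_i^2x^2}{\omega_j^2-\omega_i^2}\qquad(j=1,\dots,7).$$
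They satisfy $L_j(x,\pm\omega_ix)=\delta_{ij}x^{12}$ and $\sum_jL_j=x^{12}$. Since $L_j(0,u)$ is a nonzero multiple of $u^{12}$, their only common real zero is $(0,0)$. Hence
$$P=4^{-24}L_1^2+2L_2^2+3(L_3^2+L_4^2+L_5^2)+4(L_6^2+L_7^2)$$
is a positive definite form of degree 24 in $(x,u)$. Put
$$R=L_4^2\,\varphi(x,y)+L_5^2\,\psi(x,ny/2),\qquad \rho=y^{2K}+\sum_j\xi_j^{2K},\qquad F=P+P^K+\rho.$$
The objective is
$$f=F+\varepsilon R,\tag{4}$$
where $\varepsilon$ and the integer $K$ remain to be chosen.

**Lemma 5** *There is a rational $\varepsilon\in(0,1]$ such that, for every $K\ge\deg R$,*
$$z^T\nabla f(z)\ge f(z)\ge\tfrac12F(z)>0\qquad(z\ne0).$$
*Thus $f$ has bounded level sets, and its only stationary point is its minimizer $0$, where $f(0)=0$. Moreover $f$ is star-convex, that is, $f(\lambda z)\le\lambda f(z)$ for $0\le\lambda\le1$.*

*Proof* Let $\theta=P^{1/24}$. Each monomial of $R$ or of $z^T\nabla R$ is bounded in absolute value by a constant times $\theta^i|y|^j$, where $i\ge24$ and $i+j\le\deg R$. If $\max\{\theta,|y|\}\le1$, then $\theta^i|y|^j\le P$. Otherwise
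$$\theta^i|y|^j\le\max\{\theta,|y|\}^K\le P^K+y^{2K}.$$
Hence $|R|\le\Gamma F$ and $|z^T\nabla R|\le\Gamma F$, with $\Gamma\ge1$ independent of $K$.

Take a positive rational $\varepsilon\le1/(2\Gamma)$. Then $F/2\le f\le3F/2$. Euler's identity gives $z^T\nabla F\ge24F$, so $z^T\nabla f\ge23F\ge f$. It follows that $f(\lambda z)/\lambda$ is nondecreasing for $\lambda>0$, which gives star-convexity. □

Fix this $\varepsilon$. Then fix $K\ge\deg R$ so large that
$$nt^{2K}<\varepsilon t^{D+24}\qquad(0<t\le\tfrac12).\tag{5}$$

### 4.2 A lemma on the steps of the method

**Lemma 6** *For the objective (4), one Nelder-Mead iteration acts on the simplices $S_{\mathrm I}(\alpha,\beta)$ and $S_{\mathrm{II}}(\alpha,\beta)$ according to (R1)–(R4). Rule (R1) is an inside contraction, (R3) is a shrink, and (R2) and (R4) are reflections.*

*Proof* The values of $P$ and $R$ are as follows.

| Point | $a$ | $b$ | $c_j$ | $v$ | $d$ | $v'$ | $d_r,\ d_{ic}$ |
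|---|---|---|---|---|---|---|---|
| $P/t^{24}$ | $2^{-24}$ | 1 | 2 | 3 | 3 | 3 | 4 |
| $R/t^{24}$ | 0 | 0 | 0 | 0 | $\varphi(t,h)$ | $\psi(t,h)$ | 0 |

At every vertex $|y|\le t$ and $|\xi_j|\le t$. So (5) gives
$$0\le\rho<\varepsilon t^{D+24}\le\tfrac14\varepsilon t^{24}t^{2m+2}\tag{6}$$
there. By Lemma 3, $|\varepsilon R+\rho|<t^{24}/8$ at every vertex. Since $\rho\ge0$ at $d_r$ and $d_{ic}$, the table yields
$$f(a)<f(b)<f(c_j)<f(v),\,f(d),\,f(v')<f(d_r),\,f(d_{ic}).\tag{7}$$
Thus $a$ is best, and the two worst vertices are $d$ and whichever of $v,v'$ is present. Furthermore,
$$f(d)-f(v)=\varepsilon t^{24}\varphi(t,h)+\rho(d),$$
$$f(v')-f(d)=\varepsilon t^{24}\big(\psi(t,h)-\varphi(t,h)\big)+\rho(v')-\rho(d).$$
By Lemma 3 and (6), the first difference is negative at marked pairs and positive at unmarked pairs. The second is negative if $\alpha<m\beta$ and positive if $\alpha=m\beta$. We now apply Lemma 4 in four cases.

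*State I, unmarked.* The worst vertex is $d$. Along the line through $d$ parallel to the $y$-axis, $f$ equals a constant plus $\varepsilon t^{24}\varphi(t,y)+y^{2K}$. Lemma 3(iii) gives $f(z_{ic})<f(d)<f(z_r)$. The inside contraction is accepted.

*State I, marked.* Here $\alpha<m\beta$, so $f(a)<f(v')<f(d)<f(v)$. The worst vertex $v$ is replaced by its reflection point $v'$.

*State II, $\alpha<m\beta$.* The worst vertex is $d$. By (7), both $d_r$ and $d_{ic}$ are worse than $d$. The simplex shrinks toward $a$.

*State II, $\alpha=m\beta$.* The pair is unmarked, so $f(a)<f(v)<f(d)<f(v')$. The worst vertex $v'$ is replaced by its reflection point $v$. □

*Remark 1* Every comparison that selects an operation is strict, and no expansion is ever tried. The lemma is therefore independent of tie-breaking rules, and it also holds for the restricted method of [10].

### 4.3 The simulation theorem

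**Theorem 1** *Let $n\ge3$ and $m\ge1$, and let $f$ be the polynomial (4) of an increasing program. Start the method at $S_{\mathrm I}(mN,N)$.*

(i) *If the program started at $N$ never halts, all vertices converge R-linearly to the minimizer $0$.*

(ii) *If it halts, the method eventually performs only inside contractions, each new vertex being the worst. The simplices converge to a limit of positive diameter with no stationary vertex, and*
$$0<\lim_kf_1^{(k)}<\lim_kf_{n+1}^{(k)}.$$

*Proof* By Lemma 6 the method follows the walk of Lemma 2.

(i) Suppose that the pair is $(\alpha,\beta)$ after $k$ iterations. There have been $\alpha-mN$ shrinks and $\beta-N$ contractions. Each step of the program begins with a contraction and uses two reflections. So the number of iterations other than shrinks is at most
$$3(\beta-N)\le3r_\ell\alpha/m.\tag{8}$$
Hence $k\le(1+3r_\ell)\alpha$. All vertices have norm $O(2^{-\alpha})$, which proves (i).

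(ii) From some iteration on, only (R1) is used. The vertices $a,b,c_j,v$ stay fixed, and $d$ tends to their centroid. All these points have $x\ne0$, so none is stationary by Lemma 5. Finally, $\lim_kf_{n+1}^{(k)}\ge f(v)>f(a)>0$. □

*Example 1* Let $n=3$ and $m=1$, and take the program with the single fraction $3/2$. It maps $4\mapsto6\mapsto9$ and halts. The corresponding initial vertices are
$$\left(-\tfrac18,0,0\right),\quad\left(\tfrac14,0,0\right),\quad\left(\tfrac1{16},\tfrac{27}{16},0\right),\quad\left(\tfrac1{16},\tfrac9{16},\tfrac1{256}\right).$$
Writing C, R and S for contraction, reflection and shrink, the run is CCRSSR CCCRSSSR CCC…. The best vertex stops at $(2^{-8},0,0)$.

**Theorem 2** *For every $n\ge3$ there is a star-convex polynomial $f$ on $\mathbb R^n$, with integer coefficients, bounded level sets and no stationary point other than its minimizer, that has the following property. There is a computable sequence of nondegenerate rational simplices $S_e$ such that each of (P1), (P2) and (P3) holds for the run from $S_e$ if and only if $e\notin E$. In particular, each of the three properties is undecidable for this fixed $f$.*

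*Proof* Apply Theorem 1 to the program of Lemma 1, and put $S_e=S_{\mathrm I}(mN_e,N_e)$. Multiplying (4) by a positive integer clears the denominators and changes no iteration. □

**Corollary 1** *Let $f$ and $S_e$ be as in Theorem 2.*

(i) *Fix any nondegenerate rational initial simplex in $\mathbb R^n$. Then (P1)–(P3) are undecidable when the input is a rational polynomial of degree $\deg f$ that is star-convex about its minimizer.*

(ii) *There is no computable sequence of positive rational tolerances $\eta_e$ such that, for the run from $S_e$, reaching $\operatorname{diam}S^{(k)}<\eta_e$ guarantees (P1).*

(iii) *If ZFC is consistent, then for some $e$ the run from $S_e$ converges to the minimizer, but ZFC does not prove this.*

*Proof* (i) The method commutes with invertible affine maps. Compose $f$ with a rational affine map that carries the fixed simplex onto $S_e$.

(ii) Otherwise $e\notin E$ would hold exactly when some iterate has diameter below $\eta_e$. The complement of $E$ would then be computably enumerable, and $E$ would be decidable.

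(iii) This is the usual passage from undecidability to unprovability (see [17, Section 2]). ZFC proves Theorem 2 and every true statement "$e\in E$". By consistency, the indices for which it proves convergence form a computably enumerable subset of the complement of $E$. This subset must be proper. □

**Corollary 2** *Let $n\ge3$, $\kappa\ge0$ and $0<\mu<1$. In Theorem 2 we can also arrange that condition (1) holds for the run from $S_e$ if and only if $e\notin E$.*

*Proof* Choose $m$ with $3r_\ell(1+\kappa)/m<1-\mu$. If $e\notin E$, then (8) and $\alpha\le k+mN_e$ give $t_2(k)\le3r_\ell k/m+3r_\ell N_e$. Hence
$$t_1(k)-\kappa t_2(k)=k-(1+\kappa)t_2(k)\ge\mu k$$
for large $k$. If $e\in E$, then $t_1(k)$ is bounded by Theorem 1(ii). □

## 5 The problem in low dimensions

For continuous semialgebraic objectives with bounded level sets, we now show that two is the least dimension in which (P1) and (P2) are undecidable.

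### 5.1 Convergence for $n=1$

**Theorem 3** *If $f:\mathbb R\to\mathbb R$ is continuous and semialgebraic and has bounded level sets, then every run from a nondegenerate segment satisfies (P1) and (P2).*

*Proof* Let $b_k$ be the best vertex of $S^{(k)}$ and $\delta_k$ its length. The point $b_k$ is also a vertex of $S^{(k+1)}$, so $|b_{k+1}-b_k|\le\delta_{k+1}$. An expansion strictly lowers $f(b_k)$ and has
$$|b_{k+1}-b_k|=\delta_{k+1}\in\{\delta_k,2\delta_k\}.$$
The condition for a reflection is empty when $n=1$, so every other iteration halves $\delta_k$. The claim follows if there are finitely many expansions.

Suppose there are infinitely many. Then $f(b_k)$ stays strictly above its limit $f_\infty$. The accumulation points of the bounded sequence $b_k$ therefore lie in the boundary $Z$ of $\{f>f_\infty\}$, which is finite. Moreover $\inf_k\delta_k=0$. Otherwise all vertices would lie in the discrete set $b_0+(\min_k\delta_k)\mathbb Z$, whereas $b_k$ takes infinitely many values.

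Let $\eta>0$ be so small that distinct points of $Z$ are more than $4\eta$ apart. For large $k$ we have $\operatorname{dist}(b_k,Z)<\eta/2$, so $|b_{k+1}-b_k|\notin[\eta,3\eta]$. For such $k$, the inequality $\delta_k<\eta$ implies $\delta_{k+1}<\eta$. Hence $\delta_k\to0$, and $b_k$ converges to one point of $Z$. □

### 5.2 Undecidability for $n=2$

In the plane we keep the best vertex fixed, as McKinnon [13] and Han and Neumann [7] do.

**Theorem 4** *For every integer $\nu\ge1$ there is a semialgebraic $C^\nu$ function $f:\mathbb R^2\to\mathbb R$, defined over $\mathbb Q$, with bounded level sets and unique minimizer $0$, that has the following property. There is a computable sequence of nondegenerate rational triangles $S_e$, each with $0$ as a vertex, such that each of (P1) and (P2) holds for the run from $S_e$ if and only if $e\notin E$.*

*Proof* Take the program of Lemma 1 and an integer $Q\ge\max\{8,2r_\ell+2\}$. Append the fraction $r_{\ell+1}=Q-1$. It is first used when the original program would halt. Define marked pairs, $\varphi$ and $\psi$ for the extended program, with $m=1$. Put
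$$v=(2t,0),\quad d=(t,h),\quad v'=(-t,h),\qquad S_{\mathrm I}=\{0,v,d\},\quad S_{\mathrm{II}}=\{0,v',d\},$$
and let $S_e=S_{\mathrm I}(N_e,N_e)$.

*The objective.* For $x\ne0$ let $w=y/|x|^Q$. Let
$$W(s)=2^{Q-1}(1-s)/|1+3s|^Q.$$
Then $W'<0$ on $(-\frac13,1)$, and
$$0<W(\tfrac12)<1<W(\tfrac14)=\tfrac38\left(\tfrac87\right)^Q,\qquad W(-\tfrac14)=\tfrac58\,8^Q,\qquad W(-\tfrac12)=\tfrac34\,4^Q.$$
We prescribe a function $g$ on parts of $\Omega=\{0<|x|\le\frac1{16},\ |y|\le|x|\}$.

| Row | Sign of $x$ | Values of $w$ | Value of $g$ |
|---|---|---|---|
| 1 | $+$ | $0$ | $x/2$ |
| 2 | $+$ | $\lvert w\rvert\ge1$, $w\notin(\frac12 4^Q,4^Q)$ | $x(1+\varphi(x,y))$ |
| 3 | $+$ | $W(-\frac12)$ | $4x$ |
| 4 | $-$ | $0$ | $\frac12\lvert x\rvert(1-x^4/48)$ |
| 5 | $-$ | $W(\frac12)$ | $\frac35\lvert x\rvert$ |
| 6 | $-$ | $1$ | $\frac14\lvert x\rvert$ |
| 7 | $-$ | $W(s)$, $\lvert s\rvert\le\frac14$ | $\lvert x\rvert(1+s^2-s^3)/(1+3s)$ |
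| 8 | $-$ | $w\ge8^Q$ | $\lvert x\rvert(1+\psi(x,y))$ |

For each sign of $x$, the sets of $w$-values are disjoint finite unions of closed intervals and points. On the wedge $\{0<|x|<\frac18,\ |y|<2|x|\}$ we have $|\varphi|,|\psi|\le\frac12$. So on this wedge, for $w$ near the set in row $j$, the formula $g_j$ of that row is smooth and lies between two positive multiples of $\|z\|$.

Multiplying piecewise polynomial $C^\nu$ cutoffs in $w$, $x$ and $y/x$, with rational data, gives functions $\chi_j$ with values in $[0,1]$. We choose them with disjoint supports inside these regions, and with $\chi_j=1$ on the part of $\Omega$ belonging to row $j$. Set $g(0)=0$ and
$$g(z)=\|z\|+\sum_j\chi_j(z)\big(g_j(z)-\|z\|\big)\qquad(z\ne0).$$
This function is semialgebraic, is $C^\nu$ off the origin, and lies between two positive multiples of $\|z\|$.

Semialgebraic functions have at most polynomial growth [3, Section 2.6]. Thus the derivatives of $g$ of order at most $\nu$ are $O(\|z\|^{-\gamma})$ near $0$ for some $\gamma\ge0$. Those of $f=g^J$ are $O(\|z\|^{J-\nu-\nu\gamma})$, so $f$ is $C^\nu$ for a large integer $J$. The method takes the same steps on $f$ as on $g$.

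*The simulation.* Consider the walk up to the first pair marked by $r_{\ell+1}$. Throughout, $8\le\alpha\le\beta\le(Q-1)\alpha$. Every point used below other than $0$ has $t/8\le|x|\le2t$ and $|y|\le t^2$, so it lies in $\Omega$. The number $w(d)=2^{(Q-1)\alpha-\beta}\ge1$ is a power of 2. Rows 1, 2 and 4 and Lemma 3(i) give
$$g(v)=t,\qquad g(d)=t(1+\varphi(t,h)),\qquad g(-v)=t(1-t^4/3)<g(d).\tag{9}$$

At an unmarked state I, the points $(t,-h)$ and $(t,h/2)$ also belong to row 2. By Lemma 3(iii), $d$ is worst and the inside contraction is accepted. This is (R1).

Before the last fraction is used, rules (R2)–(R4) are needed only when $\beta\le r_\ell\alpha$. Then $w(v')\ge2^{Q\alpha/2}\ge16^Q$, so $g(v')=t(1+\psi(t,h))$ by row 8. Lemma 3 gives $g(v')<g(d)<g(v)$ at marked pairs, and the reverse order when $\alpha=\beta$. Since $v+v'=d$, the reflections (R2) and (R4) take place.

In state II with $\alpha<\beta$, Lemma 3(iv) and (9) give $g(v')<g(-v)<g(d)$. The reflection point of $d$ is $-v$, so the method tests $z_{oc}=(-5t/4,h/4)$. This point has $w\ge\frac14(\frac45)^Q16^Q\ge8^Q$. Row 8 gives
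$$g(z_{oc})\ge\tfrac54t\big(1-(5t/4)^4\big)>t>g(-v).$$
The triangle shrinks toward $0$, which is (R3).

If $e\notin E$, the last fraction is never used. Then $\alpha\to\infty$ and all vertices tend to $0$.

*The failure.* If $e\in E$, the method reaches a state I with $h=t^Q$. Row 6 now gives $g(v')=t/4<g(d)<g(v)$, so $v$ is reflected to $v'$. The line through $d$ and the centroid $v'/2$ is
$$\zeta(s)=\big(-(1+3s)t/2,\ (1-s)t^Q/2\big),$$
with $\zeta(-1)=d$, $\zeta(1)=-v$ and $w(\zeta(s))=W(s)$. Rows 3, 5 and 7 give
$$g(\zeta(-\tfrac12))=t,\qquad g(\zeta(\tfrac12))=\tfrac34t,\qquad g(\zeta(s))=\tfrac t2(1+s^2-s^3)\quad(|s|\le\tfrac14).$$
By (9), the outside contraction from $d$ to $\zeta(\frac12)$ is accepted. For $s=\frac12,\frac14,\dots$ we then have
$$g(v')<g(\zeta(s/2))<g(\zeta(s))<g(\zeta(-s)).$$
All later iterations are therefore inside contractions. The vertices tend to $0$, $v'$ and $v'/2$, so (P1) and (P2) fail. □

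## 6 Summary

The size and the flatness of a Nelder-Mead simplex can serve as two counters, and a reflection supplies the one bit of memory needed to run a FRACTRAN program on them. For $n\ge3$ this makes convergence undecidable on a fixed star-convex polynomial with a single stationary point. Hence no sufficient condition that can be checked by an algorithm covers all its convergent runs. For continuous semialgebraic functions with bounded level sets, undecidability of convergence to a point begins exactly in dimension two.

The constructions use exact arithmetic, specially chosen initial simplices and, for $n\ge3$, polynomials of high degree with a degenerate minimizer. They make no claim about typical runs. We do not know whether the function in Theorem 4 can be a polynomial. The strictly convex case also remains open. Shrinks never occur there [11, Lemma 3.5], so a different mechanism would be needed.
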